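\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}_L}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Mp}{\mathcal{M}_p^+}
\newcommand{\Mc}{\mathfrak{M}^c}
\allowdisplaybreaks

\title[Optimal error exponent of model selection in SEM]{Optimal error exponent of model selection in SEM for diffusion processes with compound Poisson jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

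\begin{abstract}
Information criteria for structural equation modeling (SEM) of jump-diffusion processes are known to choose a misspecified model with probability tending to zero. We determine how small this probability is and how small it can be made. The data are $n$ increments on a fixed time interval. The latent processes have constant non-degenerate volatility, an unknown Lipschitz drift, and state-independent compound Poisson jumps with positive densities decaying like $\exp(-|z|^\gamma)$. The candidates include the saturated model and satisfy two geometric conditions.

For the criteria based on a threshold of order $n^{-\rho}$, $1/4<\rho<1/2$, the error probability is not exponentially small. When the drift is bounded, the threshold covariance satisfies a large deviation principle with speed $n^{2\rho}\log n$ and an explicit rate function. We then consider all rules that find the smallest correct model from Brownian data with non-vanishing probability. None of them has exponentially small error uniformly in the drift if it ignores the order of the increments, or if $\gamma<2/3$. Finally, we construct a criterion that agrees with the threshold criterion with probability tending to one. It attains the optimal exponent of the Gaussian model if $\gamma>2/3$, and the optimal worst-case order $\exp(-n^{3\gamma/2+o(1)})$ if $\gamma\le2/3$.
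\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the reliability of model selection in SEM for jump-diffusion processes. We begin with the true model. The observable processes $X_1$ and $X_2$, of dimensions $p_1$ and $p_2$, are generated by
\begin{align*}
X_{1,t}=\Lambda_1\xi_t+\delta_t,\qquad X_{2,t}=\Lambda_2\eta_t+\varepsilon_t,\qquad \eta_t=B_0\eta_t+\Gamma\xi_t+\zeta_t .
\end{align*}
The latent factors $\xi$ and $\eta$ have dimensions $k_1,k_2\ge1$. The matrices $\Lambda_1,\Lambda_2$ have full column rank, and $\Psi=\mathbb I_{k_2}-B_0$ is invertible. Put $p=p_1+p_2$, and stack the processes as $X=(X_1,X_2)$ and $Z=(\xi,\delta,\varepsilon,\zeta)$. Then
\begin{align*}
X_t=AZ_t,\qquad A=\begin{pmatrix}\Lambda_1&\mathbb I_{p_1}&0&0\\ \Lambda_2\Psi^{-1}\Gamma&0&\mathbb I_{p_2}&\Lambda_2\Psi^{-1}\end{pmatrix}.
\end{align*}
The latent process solves
\begin{align}\label{sde}
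dZ_t=a(Z_t)\,dt+\mathbf S\,dW_t+d\Pi_t,\qquad Z_0=z_0 .
\end{align}
Here $z_0$ is non-random, $W$ is a standard Wiener process, and $\mathbf S$ is a constant block diagonal matrix. The drift $a(Z)=(a_1(\xi),a_2(\delta),a_3(\varepsilon),a_4(\zeta))$ is unknown.

The coordinates of $Z$ are divided into $g$ groups, each contained in one of the four blocks. The components of $\Pi$ in group $j$ form a compound Poisson process with intensity $\lambda_j>0$ and jump density $F_j$. These $g$ processes and $W$ are independent. The theory in Kusano and Uchida \cite{KUaic} uses four groups, and their numerical study uses one group for each coordinate. Unlike \cite{KUaic}, we do not let the jump sizes depend on the state.

The data are $\mathbb X_n=(X_{t_i})_{i=0}^n$, where $t_i=ih$, $h=T/n$ and $T$ is fixed. The volatility matrix of $X$ is $\Sigma_0=A\mathbf S\mathbf S^\top A^\top$. A candidate path diagram, Model $m\in\{1,\dots,M\}$, has $q_m$ parameters and determines a set $\mathcal S_m$ of volatility matrices. It is misspecified if $\Sigma_0\notin\mathcal S_m$. We add the saturated model as Model $0$, so that a rule may reject all the diagrams.

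Kusano and Uchida \cite{KUjump} introduced a quasi-likelihood for this problem. It discards the increments longer than $Dh^\rho$, following Mancini \cite{Man04} and Shimizu and Yoshida \cite{SY}. In \cite{KUaic} they proved a polynomial-type large deviation inequality in the sense of Yoshida \cite{Yos} and derived an Akaike-type criterion. They also showed that the probability of selecting a misspecified model tends to zero. Consistent Bayesian-type criteria have since been given by Kusano and Uchida \cite{KUbic} and, for volatility regression with jumps, by Eguchi and Masuda \cite{EM}.

Convergence to zero does not distinguish good criteria from poor ones. In classical order estimation the comparison is made through the exponential rate of the error probability. The best rate is given by Stein's lemma and is typically attained by penalized likelihood; see Finesso et al.\ \cite{FLN}, Gassiat and Boucheron \cite{GB} and Chambaz \cite{Cha}. For continuous processes, large deviations of the realized covariance were studied by Djellout et al.\ \cite{DGS}. For threshold estimators, Mancini \cite{Man08} and Djellout and Jiang \cite{DJ} report the same large deviations as without jumps. One may therefore expect the criterion of \cite{KUaic} to be as reliable as AIC is for Gaussian data.

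We show that it is not, and we find the optimal error probability. The table gives minus the logarithm of the probability of selecting a misspecified model, to leading order. It holds under the assumptions of Section \ref{sec2}, for $1/4<\rho<1/2$ and jump densities decaying like $\exp(-|z|^\gamma)$. The constant $K_*$ is the optimal exponent for Gaussian data. The optimum is taken over proper rules, a class defined in Section \ref{sec3} that contains all consistent rules.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & fixed bounded drift & \multicolumn{2}{c}{worst Lipschitz drift}\\
 & & $\gamma>2/3$ & $\gamma\le2/3$\\\hline
threshold criterion & order $n^{2\rho}\log n$ & $n^{(\gamma\wedge1)/2+o(1)}$ & $n^{\gamma/2+o(1)}$\\
optimum, attained by the new criterion & $K_*n$ & $K_*n$ & $n^{3\gamma/2+o(1)}$
\end{tabular}
\end{center}

Two mechanisms produce these rates. First, about $n^{2\rho}$ jumps just below the threshold change the estimated covariance by a constant. This is far more likely than a Gaussian large deviation. In particular, the threshold covariance considered here does not have the large deviations of the model without jumps.

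The second mechanism comes from the latent structure. Since $A$ has a kernel, large jumps of several latent processes can cancel in $X$. The latent state is then far from the origin, where a Lipschitz drift can be large, and yet no jump is visible in the data. At distance $n^{1/2}$ the drift can mislead the threshold criterion. At distance $n^{3/2}$, up to a logarithm, it can imitate additional Brownian noise and mislead every proper rule. This is the origin of the critical value $\gamma=2/3$.

The new criterion combines two known devices. One is the removal of a given number of the largest observations, as in the global filter of Inatsugu and Yoshida \cite{IY}. The other is local centering or differencing against large drifts, as in Laurent and Shi \cite{LS} and Andersen et al.\ \cite{ALTZ}. Our lower bounds use Stein's change of measure. They also use the idea of hiding noise in an unknown mean function, familiar from variance estimation in regression (Wang et al.\ \cite{WBCL}).

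Section \ref{sec2} collects the notation and assumptions. Section \ref{sec3} states the results, first for the threshold criterion, then for arbitrary rules, and then for the new criterion. Section \ref{sec4} gives two examples, and Section \ref{sec5} contains the proofs.

\section{Notation and Assumptions}\label{sec2}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\Delta_iX=X_{t_i}-X_{t_{i-1}}$, $\bar p=p(p+1)/2$, $\lambda=\sum_j\lambda_j$ and $Z^*=\sup_{t\le T}|Z_t|$. The set of positive definite $p\times p$ matrices is $\Mp$, and $\succeq$, $\succ$ denote the usual order of symmetric matrices. The letters $c,C$ denote positive constants that may change from line to line.

The law of \eqref{sde} with drift $a$ is $\PP_a$. For $\Sigma\in\Mp$, $\QQ_\Sigma$ is the law of $\mathbb X_n$ when $X_0=Az_0$ and the increments are independent $N_p(0,h\Sigma)$ variables. For $V,\Sigma\in\Mp$, let
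\begin{align*}
K(V,\Sigma)=\frac12\bigl\{\tr(\Sigma^{-1}V)-\log\det(\Sigma^{-1}V)-p\bigr\}.
\end{align*}
We set $K(V,\Sigma)=\infty$ for every other symmetric $V$.

Random symmetric matrices $V_n$ satisfy the large deviation principle (LDP) with speed $s_n$ and rate function $\mathcal I$ if $\mathcal I$ has compact sublevel sets and
\begin{align*}
\limsup_{n\to\infty}s_n^{-1}\log\PP(V_n\in\cC)\le-\inf_{\cC}\mathcal I,\qquad
\liminf_{n\to\infty}s_n^{-1}\log\PP(V_n\in\mathcal O)\ge-\inf_{\mathcal O}\mathcal I
\end{align*}
for all closed $\cC$ and open $\mathcal O$.

Fix $L>0$. Let $\cA$ be the class of drifts such that each $a_i$ is $L$-Lipschitz and $|a_i(0)|\le L$. We assume the following.
\begin{enumerate}
\item[\textbf{[A1]}] $\mathbf S$ is invertible and $a\in\cA$.
\item[\textbf{[A2]}] There are $\gamma,c,C>0$ such that $ce^{-C|z|^\gamma}\le F_j(z)\le Ce^{-c|z|^\gamma}$ for all $z$ and $j$.
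\end{enumerate}
Normal jumps have $\gamma=2$, and double exponential jumps have $\gamma=1$.

For the saturated model, put $\mathcal S_0=\Mp$ and $q_0=\bar p$. For $\Sigma\in\Mp$, let $\mathfrak P(\Sigma)$ be the set of models that have the fewest parameters among those containing $\Sigma$. Define
\begin{align*}
\Mc=\{m:\Sigma_0\notin\mathcal S_m\},\qquad \cW=\bigcup_{m\in\Mc}\mathcal S_m,\qquad \cW^\circ=\{\Sigma\in\cW:\mathfrak P(\Sigma)\subset\Mc\}.
\end{align*}
\begin{enumerate}
\item[\textbf{[B1]}] For $m=1,\dots,M$, $\mathcal S_m$ is a non-empty relatively closed subset of $\Mp$ and $q_m<\bar p$. The set $\cW$ is not empty, and $\cW^\circ$ is dense in $\cW$.
\item[\textbf{[B2]}] There is $\Sigma\in\cW$ with $\Sigma\succ\Sigma_0$.
\end{enumerate}

\begin{remark}
The density condition holds if, for each $m\in\Mc$, the correctly specified models with at most $q_m$ parameters meet $\mathcal S_m$ in a nowhere dense subset of $\mathcal S_m$. Condition \textbf{[B2]} holds if a misspecified model allows large error variances. In particular it holds if $\cW$ is a cone, as is the case when the scale of the latent volatilities is unrestricted. No identifiability of the parameters is required.
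\end{remark}

\section{Main results}\label{sec3}

A rule is a sequence of measurable maps $m_n=m_n(\mathbb X_n)\in\{0,\dots,M\}$. Its error probability and its worst-case error probability are
\begin{align*}
e(m_n,a)=\PP_a(m_n\in\Mc),\qquad \bar e(m_n)=\sup_{a\in\cA}e(m_n,a).
\end{align*}

Fix $D>0$ and $\rho\in(1/4,1/2)$. This range contains the one used in \cite{KUaic}. An increment is \emph{retained} if $|\Delta_iX|\le Dh^\rho$. Let $N_n$ be the number of retained increments, and put
\begin{align*}
\hat\Sigma_n=\frac1{(N_n\vee1)h}\sum_{i=1}^n(\Delta_iX)(\Delta_iX)^\top\one_{\{|\Delta_iX|\le Dh^\rho\}},\qquad d_m(V)=\inf_{\Sigma\in\mathcal S_m}K(V,\Sigma).
\end{align*}
For a penalty $\pi_n$ with $1\le\pi_n=o(n)$, the \emph{threshold criterion} is
\begin{align}\label{IC}
\mathbf{IC}_n(m)=2N_n\,d_m(\hat\Sigma_n)+\pi_nq_m .
\end{align}
Let $\hat m_n$ be its smallest minimizer, with $\hat m_n=0$ if $\hat\Sigma_n$ is singular. Up to a term independent of $m$, the choice $\pi_n=2$ gives the QAIC of \cite{KUaic}. The choice $\pi_n=\log n$ gives the Bayesian-type criterion; cf.\ \cite{KUbic}.

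For a non-empty set $I\subset\{1,\dots,g\}$, let $A_I$ consist of the columns of $A$ that belong to the groups in $I$. Let $\cV_I$ be the range of $A_I$, and put
\begin{align*}
c_I=|I|-1+\rho\,(\dim\cV_I+2),\qquad v_n=h^{-2\rho}\log n .
\end{align*}
For $P\succeq0$, define
\begin{align}\label{J}
J(P)=\frac T{D^2}\min\Bigl\{\sum_Ic_I\tr P_I:\ P=\sum_IP_I,\ P_I\succeq0,\ \operatorname{range}P_I\subset\cV_I\Bigr\},
\end{align}
and set $J(P)=\infty$ otherwise. The constraint set is compact, and it is not empty because $A$ has rank $p$. Thus $J$ is convex, positively homogeneous and lower semicontinuous. It is continuous on $\Mp$, and $J(P)\ge3\rho TD^{-2}\tr P$.

\begin{theorem}\label{T1}
Assume \textbf{[A1]} and \textbf{[A2]}. If $a$ is bounded, then $\hat\Sigma_n$ satisfies the LDP with speed $v_n$ and rate function $J(\,\cdot-\Sigma_0)$. The lower bound for open sets holds for every $a\in\cA$.
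\end{theorem}

To state the consequence for model selection, set
\begin{align*}
\kappa=\inf_{\Sigma\in\cW}J(\Sigma-\Sigma_0),\qquad \kappa'=\inf_{\Sigma\in\cW,\ \Sigma\succ\Sigma_0}J(\Sigma-\Sigma_0).
\end{align*}

\begin{theorem}\label{T2}
Assume \textbf{[A1]}, \textbf{[A2]}, \textbf{[B1]} and \textbf{[B2]}. Then $0<\kappa\le\kappa'<\infty$, and $\kappa=\kappa'$ if $\cW$ is a cone.
\begin{enumerate}
\item[(i)] For every $a\in\cA$, $\liminf_nv_n^{-1}\log e(\hat m_n,a)\ge-\kappa'$. If $a$ is bounded, then also $\limsup_nv_n^{-1}\log e(\hat m_n,a)\le-\kappa$.
\item[(ii)] $\bar e(\hat m_n)=\exp\bigl(-n^{(\gamma\wedge1)/2+o(1)}\bigr)$.
\end{enumerate}
\end{theorem}

Since $v_n=o(n)$, the error exponent of the threshold criterion is zero, even without drift.

Next we consider arbitrary rules. The rule that always returns the saturated model never errs in our sense, so a minimal requirement is needed. We call a rule \emph{proper} if
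\begin{align*}
\liminf_{n\to\infty}\QQ_\Sigma\bigl(m_n\in\mathfrak P(\Sigma)\bigr)>0\quad\text{for every }\Sigma\in\Mp .
\end{align*}
Every rule that is consistent for Brownian data is proper, and so is $\hat m_n$. We call a rule \emph{symmetric} if it is invariant under permutations of the increments. This covers every criterion computed from the empirical distribution of the increments, whether by truncation at some level, by removal of the largest increments, or by density-power weighting. Put
\begin{align*}
K_*=\inf_{\Sigma\in\cW}K(\Sigma,\Sigma_0),
\end{align*}
which is positive and finite under \textbf{[B1]}.

\begin{theorem}\label{T3}
Assume \textbf{[A1]}, \textbf{[A2]} and \textbf{[B1]}, and let $m_n$ be a proper rule.
\begin{enumerate}
\item[(i)] For every $a\in\cA$, $\liminf_nn^{-1}\log e(m_n,a)\ge-K_*$.
\item[(ii)] If \textbf{[B2]} holds and $\gamma\le2/3$, then $\bar e(m_n)\ge\exp\bigl(-n^{3\gamma/2+o(1)}\bigr)$.
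\item[(iii)] If \textbf{[B2]} holds and $m_n$ is symmetric, then $\bar e(m_n)\ge\exp\bigl(-n^{1-1/(p+4)+o(1)}\bigr)$ for every $\gamma>0$.
\end{enumerate}
\end{theorem}

In \cite{KUaic}, the tails of the jumps are only required to have finite moments of all orders. Under that condition, no proper rule admits a worst-case bound better than polynomial type.

\begin{proposition}\label{P1}
Assume \textbf{[A1]}, \textbf{[B1]} and \textbf{[B2]}. Let $b_n>0$ satisfy $n^qb_n\to0$ for every $q>0$. Then there are bounded positive densities $F_j$ with finite moments of all orders such that every proper rule satisfies $\bar e(m_n)\ge b_n$ for all large $n$.
\end{proposition}

We now construct an optimal criterion. By Theorem \ref{T3}(iii), it has to use the order of the increments. Choose integers $\ell\ge2$ and $k\ge1$, depending on $n$, and a tolerance $\tau_n$ such that
\begin{align*}
\ell\asymp(\log n)^{1/4},\qquad k\asymp n(\log n)^{-1/2},\qquad \tau_n\asymp(\log n)^{-1/10}.
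\end{align*}
We take $n$ so large that $k<\lfloor n/\ell\rfloor$. Divide the first $\ell\lfloor n/\ell\rfloor$ increments into consecutive batches of length $\ell$. For batch $j$, with mean increment $\bar\Delta_jX$, let
\begin{align*}
\mathbf V_j=\frac1h\sum_{i\in\text{batch }j}(\Delta_iX-\bar\Delta_jX)(\Delta_iX-\bar\Delta_jX)^\top .
\end{align*}
Discard the $k$ batches with the largest $\tr\mathbf V_j$, breaking ties by index, and put
\begin{align*}
\tilde\Sigma_n=\frac1{(\ell-1)(\lfloor n/\ell\rfloor-k)}\sum_{j\text{ kept}}\mathbf V_j,\qquad
\mathcal G_n=\bigl\{|\hat\Sigma_n-\tilde\Sigma_n|\le\tau_n,\ N_n\ge n/2\bigr\}.
\end{align*}
Let $(\Sigma_n^\dagger,N_n^\dagger)$ equal $(\hat\Sigma_n,N_n)$ on $\mathcal G_n$, and $(\tilde\Sigma_n,n)$ otherwise. The new criterion is
\begin{align*}
\mathbf{IC}^\dagger_n(m)=2N_n^\dagger\,d_m(\Sigma_n^\dagger)+\pi_nq_m .
\end{align*}
We define $m_n^\dagger$ from it as $\hat m_n$ was defined from \eqref{IC}. The construction does not use $L$, $\gamma$ or the jump intensities.

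\begin{theorem}\label{T4}
Assume \textbf{[A1]}, \textbf{[A2]} and \textbf{[B1]}.
\begin{enumerate}
\item[(i)] The rules $\hat m_n$ and $m_n^\dagger$ are proper. For every $a\in\cA$, $\PP_a(\mathcal G_n)\to1$, and hence $\PP_a(m_n^\dagger=\hat m_n)\to1$.
\item[(ii)] If $a$ is bounded or $\gamma>2/3$, then $\Sigma_n^\dagger$ satisfies the LDP with speed $n$ and rate function $K(\,\cdot\,,\Sigma_0)$, and
\begin{align*}
\lim_{n\to\infty}n^{-1}\log e(m_n^\dagger,a)=-K_* .
\end{align*}
If $\gamma>2/3$, then also $n^{-1}\log\bar e(m_n^\dagger)\to-K_*$.
\item[(iii)] If \textbf{[B2]} holds and $\gamma\le2/3$, then $\bar e(m_n^\dagger)=\exp\bigl(-n^{3\gamma/2+o(1)}\bigr)$.
\end{enumerate}
\end{theorem}

By (i), the limit distributions of the estimators and the limiting selection probabilities of the threshold method are unchanged. By (ii), (iii) and Theorem \ref{T3}, a proper rule with exponentially small worst-case error exists if $\gamma>2/3$ and does not exist if $\gamma<2/3$. At $\gamma=2/3$ we determine the speed only up to a factor $n^{o(1)}$.

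\begin{remark}
The saturated model is needed for the exact constants, but the two LDPs do not involve the list of candidates. Suppose that Model $0$ is removed and a correctly specified candidate remains. For large $n$, $m_n^\dagger$ errs only if $\Sigma_n^\dagger$ leaves a fixed neighborhood of $\Sigma_0$. Its error is therefore still exponentially small under the conditions of Theorem \ref{T4}(ii). On the other hand, suppose that some $V\succ\Sigma_0$ is fitted strictly better by a misspecified model than by every correct one. Then Lemma \ref{Llow} below gives $e(\hat m_n,a)\ge e^{-Cv_n}$ for large $n$.
\end{remark}

\section{Examples}\label{sec4}

The results are asymptotic. We report no simulations and do not study the choice of $\ell$, $k$ and $\tau_n$ in finite samples.

\subsection{Presence of a path}
Let all the processes be scalar, with $X_1=\xi+\delta$ and $X_2=\Gamma\xi+\zeta+\varepsilon$, where $\Gamma>0$. Write $\Sigma_0=(\sigma_{ij})$, so that $\sigma_{12}>0$. Model 1 omits the path from $\xi$ to $\eta$. Thus $\mathcal S_1$ is the cone of positive diagonal matrices and $q_1=2$. Conditions \textbf{[B1]} and \textbf{[B2]} hold. Minimizing $K(\,\cdot\,,\Sigma_0)$ over $\mathcal S_1$ gives
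\begin{align*}
K_*=-\frac12\log\Bigl(1-\frac{\sigma_{12}^2}{\sigma_{11}\sigma_{22}}\Bigr).
\end{align*}

To reach $\mathcal S_1$, the matrix $P$ in \eqref{J} must have $P_{12}=-\sigma_{12}$. The sets $I$ with $\dim\cV_I=1$ contribute non-negative off-diagonal entries. All other sets have $c_I\ge1+4\rho$, with equality for the pair $\{\delta,\varepsilon\}$. Since $\tr P_I\ge2|(P_I)_{12}|$, with equality for multiples of $(1,-1)^\top(1,-1)$, we obtain
\begin{align*}
\kappa=\kappa'=\frac{2(1+4\rho)T\sigma_{12}}{D^2}.
\end{align*}
This rate is attained by many intervals in which the two measurement errors make small jumps of opposite signs. Similarly, for bounded drift and $x>0$, Theorem \ref{T1} gives
\begin{align*}
\log\PP_a\bigl((\hat\Sigma_n)_{11}>\sigma_{11}+x\bigr)\sim-\frac{3\rho Tx}{D^2}\,h^{-2\rho}\log n .
\end{align*}

\subsection{The design of Kusano and Uchida}
The true model in \cite[Section 4]{KUaic} has $p=12$, linear drifts and normal jumps, and $\rho=0.4$. Hence \textbf{[A1]} and \textbf{[A2]} hold with $\gamma=2$. Add the saturated model to their three candidates.

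The only misspecified candidate, their Model 3, has the fewest parameters, so $\cW^\circ=\cW$. It allows error variances up to $100$, while $\tr\Sigma_0<23$, so \textbf{[B2]} holds. By Theorem \ref{T2}(i), QAIC selects Model 3 with probability at least $\exp(-Cn^{0.8}\log n)$ for large $n$. Its worst-case error over $\cA$ is $\exp(-n^{1/2+o(1)})$. For the new criterion both probabilities are $\exp\{-(K_*+o(1))n\}$.

\section{Proofs}\label{sec5}

Condition \textbf{[A1]} is assumed throughout, and so is \textbf{[B1]} wherever the candidates appear. Write
\begin{align*}
\Delta_iX=G_i+H_i+U_i,\qquad G_i=A\mathbf S\Delta_iW,\quad H_i=A\int_{t_{i-1}}^{t_i}a(Z_t)\,dt,\quad U_i=A\Delta_i\Pi .
\end{align*}
Let $I_i$ be the set of groups that jump in $(t_{i-1},t_i]$, and let $\nu$ be the total number of jumps. Then
\begin{align}\label{pois}
\PP_a(\nu\ge x)\le(e\lambda T/x)^x\qquad(x\ge\lambda T).
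\end{align}

We use Cram\'er's theorem in the following form \cite[Corollary 6.1.6]{DZ}. If i.i.d.\ random vectors have a moment generating function that is finite near the origin, then their means satisfy the LDP. The speed is the sample size, and the rate function is the Legendre transform of the cumulant generating function. For a Wishart matrix with scale $\Sigma_0$, divided by its degrees of freedom, this rate function is $K(\,\cdot\,,\Sigma_0)$.

\begin{lemma}\label{Ldrift}
The following bounds hold uniformly in $a\in\cA$.
\begin{enumerate}
\item[(i)] Under \textbf{[A2]}, $\PP_a(Z^*>x)\le C\exp(-cx^{\gamma\wedge1})$ for $x>0$.
\item[(ii)] For $q>1$, $b\ge1$ and every event $E\subset\{Z^*\le b\}$ determined by $Z$, we have $\PP_a(E)\ge e^{-C_qb^2}\PP_0(E)^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z_1,\dots,z_\nu$ be the jumps. Gronwall's inequality gives $Z^*\le C(1+\sup_t|W_t|+\sum_l|z_l|)$. Moreover $(\sum_l|z_l|)^{\gamma\wedge1}\le\sum_l|z_l|^{\gamma\wedge1}$. The last sum is a compound Poisson variable with a finite exponential moment, by \textbf{[A2]}.

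(ii) Composing $a$ with the projection onto the ball of radius $b$ does not change $\PP_a(E)$. We may therefore assume $|a|\le Cb$. By Girsanov's theorem, the moment of order $q/(q-1)$ of $d\PP_0/d\PP_a$ under $\PP_a$ is then at most $e^{C_qb^2}$. H\"older's inequality gives the claim.
\end{proof}

\begin{lemma}\label{Lstein}
Let $c_0>0$, and let $B_n$ be measurable sets with $\QQ_\Sigma(B_n)\ge c_0$.
\begin{enumerate}
\item[(i)] Uniformly for $\Sigma$ in a compact subset of $\Mp$,
\begin{align*}
\QQ_{\Sigma_0}(B_n)\ge\frac{c_0}2\exp\bigl\{-nK(\Sigma,\Sigma_0)-C\sqrt n\,|\Sigma-\Sigma_0|\bigr\}.
\end{align*}
\item[(ii)] For fixed $\Sigma$ and $a\in\cA$, $\liminf_nn^{-1}\log\PP_a(\mathbb X_n\in B_n)\ge-K(\Sigma,\Sigma_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Under $\QQ_\Sigma$, the variable $\log(d\QQ_\Sigma/d\QQ_{\Sigma_0})$ has mean $nK(\Sigma,\Sigma_0)$ and variance at most $Cn|\Sigma-\Sigma_0|^2$. By Chebyshev's inequality, it is at most $nK(\Sigma,\Sigma_0)+C\sqrt n|\Sigma-\Sigma_0|$ on a subset of $B_n$ of $\QQ_\Sigma$-probability at least $c_0/2$.

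(ii) After halving $c_0$, we may assume that $\max_i|X_{t_i}|\le b$ on $B_n$ for a constant $b$. Take $a=0$ and condition on $\{\nu=0\}$. Let $\bar X$ be the linear interpolation of the data. Gaussian regression gives
\begin{align*}
Z_t=z_0+\mathbf S\mathbf S^\top A^\top\Sigma_0^{-1}(\bar X_t-X_0)+Z_t^\perp,
\end{align*}
where $Z^\perp$ is independent of $\mathbb X_n$ and $\sup_t|Z_t^\perp|\le C\sup_t|W_t|$. Hence, for a constant $b'$,
\begin{align*}
\PP_0(\mathbb X_n\in B_n,\ Z^*\le b')\ge\tfrac12e^{-\lambda T}\QQ_{\Sigma_0}(B_n).
\end{align*}
Apply (i) and Lemma \ref{Ldrift}(ii), and let $q\downarrow1$.
\end{proof}

For $\beta>0$, let $\cW_\beta$ be the closure of $\{V\in\Mp:\min_{m\in\Mc}d_m(V)\le\beta\}$ in the space of symmetric matrices.

\begin{lemma}\label{Lsel}
Let $n/2\le N\le n$ and $V\in\Mp$, and let $m^*$ minimize $2Nd_m(V)+\pi_nq_m$.
\begin{enumerate}
\item[(i)] For each $\Sigma\in\Mp$ there is $\alpha>0$ such that, for large $n$, $|V-\Sigma|\le\alpha n^{-1/2}$ implies $m^*\in\mathfrak P(\Sigma)$.
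\item[(ii)] For each $\beta>0$ and large $n$, $m^*\in\Mc$ implies $V\in\cW_\beta$.
\item[(iii)] If $\mathcal I$ is $J(\,\cdot-\Sigma_0)$ or $K(\,\cdot\,,\Sigma_0)$, then $\lim_{\beta\downarrow0}\inf_{\cW_\beta}\mathcal I=\inf_{\cW}\mathcal I>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $\Sigma$ leaves every compact subset of $\Mp$, $K(V,\Sigma)$ tends to infinity, locally uniformly in $V$. Thus $d_m$ is continuous on $\Mp$ and vanishes exactly on $\mathcal S_m$.

(i) If $\Sigma\notin\mathcal S_m$, then $2Nd_m(V)\ge cn$, which dominates all penalties. If $\Sigma\in\mathcal S_m$, then $2Nd_m(V)\le2nK(V,\Sigma)\le C\alpha^2<1\le\pi_n$ for small $\alpha$.

(ii) Comparison with Model $0$ gives $d_{m^*}(V)\le\pi_n\bar p/n$, which tends to zero.

(iii) The sublevel sets of $\mathcal I$ are compact subsets of $\Mp$, and $\bigcap_\beta\cW_\beta\cap\Mp=\cW$. This gives the limit. The infimum is positive because the only zero of $\mathcal I$ is $\Sigma_0\notin\cW$.
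\end{proof}

\begin{lemma}\label{Lup}
Assume \textbf{[A2]}, and let $\Omega_n=\{\max_i|H_i|^2\le h/\log n\}$. For every closed set $\cC$,
\begin{align*}
\limsup_{n\to\infty}v_n^{-1}\log\sup_{a\in\cA}\PP_a\bigl(\Omega_n\cap\{\hat\Sigma_n\in\cC\text{ or }N_n<n/2\}\bigr)\le-\inf_{V\in\cC}J(V-\Sigma_0).
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: the cost of small jumps.} For non-empty $I$, we claim that
\begin{align}\label{small}
\PP_a\bigl(I_i=I,\ |U_i|\le(D+1)h^\rho\bigr)\le Ch^{|I|+\rho\dim\cV_I}.
\end{align}
The event $\{I_i=I\}$ has probability at most $Ch^{|I|}$. Condition on it and on all jump sizes in the interval except the first of each group. By \textbf{[A2]}, the joint density of these first sizes is at most $C\prod_l\exp(-c|z^{(l)}|^\gamma)$, where the product runs over coordinates. Choose $\dim\cV_I$ linearly independent columns of $A_I$ and fix the other coordinates. The bound on $|U_i|$ then confines the chosen coordinates to a set of volume at most $Ch^{\rho\dim\cV_I}$. This proves \eqref{small}.

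Let $y_i=c_{I_i}$ if $I_i\ne\emptyset$ and $|U_i|\le(D+1)h^\rho$, and let $y_i=0$ otherwise. The $y_i$ are independent, and \eqref{small} gives $\EE h^{-y_i}\le1+Ch^{1-2\rho}$. By Markov's inequality, for $x\ge0$,
\begin{align}\label{chern}
\PP_a\Bigl(h^{2\rho}\sum_iy_i\ge x\Bigr)\le h^{xh^{-2\rho}}\exp(Ch^{-2\rho})=\exp\{-(x+o(1))v_n\}.
\end{align}

\emph{Step 2: the Gaussian part.} Fix $b\ge1$ and $\beta\in(0,1)$. By \eqref{pois}, the event $\{\nu>bh^{-2\rho}\}$ has probability at most $\exp\{-(2\rho b+o(1))v_n\}$. Condition on the jumps, with $\nu\le bh^{-2\rho}=o(n)$. Outside an event of probability $Ce^{-cn}$, we have
\begin{align}\label{gauss}
\Bigl|\sum_iG_iG_i^\top-T\Sigma_0\Bigr|\le\beta,\qquad
\sum_i|G_i|^2\one_{\{|G_i|>Dh^\rho/2\}}\le\beta,\qquad
\sum_{i:I_i\ne\emptyset}|G_i|^2\le\beta^3 .
\end{align}
The first bound is Cram\'er's theorem. So is the second, after replacing $Dh^\rho/2$ by a large fixed multiple of $\sqrt h$. The third is a Chernoff bound for a sum of $o(n)$ terms.

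\emph{Step 3: decomposition of $\hat\Sigma_n$.} Suppose that $\Omega_n$, \eqref{gauss} and $\nu\le bh^{-2\rho}$ hold. Then $\sum_i|H_i|^2=o(1)$. A discarded increment without jumps has $|G_i|>Dh^\rho/2$, so $n-N_n=O(h^{-2\rho})=o(n)$. The outer products of the retained increments without jumps sum to $T\Sigma_0+O(\beta)$.

Consider a retained increment with jumps. If $|G_i+H_i|>\beta h^\rho$, then $|\Delta_iX|^2\le D^2\beta^{-2}|G_i+H_i|^2$. These increments contribute $O(\beta)$ in total. The others form a set $\mathcal J$. For $i\in\mathcal J$ we have $|U_i|\le(D+\beta)h^\rho$, and $(\Delta_iX)(\Delta_iX)^\top$ differs from $U_iU_i^\top$ by at most $C\beta h^{2\rho}$. Hence, for large $n$,
\begin{align*}
|\hat\Sigma_n-\Sigma_0-P_n|\le Cb\beta,\qquad P_n=\frac1T\sum_{i\in\mathcal J}U_iU_i^\top,
\end{align*}
with $C$ independent of $b$ and $\beta$. Since $U_i\in\cV_{I_i}$, definition \eqref{J} gives
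\begin{align*}
J(P_n)\le(1+\beta/D)^2h^{2\rho}\sum_iy_i .
\end{align*}
By \eqref{chern}, the upper limit in the lemma is therefore at most
\begin{align*}
-\min\Bigl\{2\rho b,\ (1+\beta/D)^{-2}\inf_{\operatorname{dist}(V,\cC)\le Cb\beta}J(V-\Sigma_0)\Bigr\}.
\end{align*}
Let $\beta\downarrow0$, using the compactness of the sublevel sets of $J$, and then let $b\to\infty$.
\end{proof}

A misspecified model may be selected only in a shrinking neighborhood of $\cW$. We therefore need a lower bound that is finer than the LDP.

\begin{lemma}\label{Llow}
Assume \textbf{[A2]}. For $a\in\cA$, $P\succ0$ and $\alpha>0$,
\begin{align*}
\liminf_{n\to\infty}v_n^{-1}\log\PP_a\bigl(|\hat\Sigma_n-\Sigma_0-P|\le\alpha n^{-1/2},\ N_n=n\bigr)\ge-J(P).
\end{align*}
\end{lemma}

\begin{proof}
Denote the event by $E_n$.

\emph{Step 1: choice of the jumps.} Fix $\theta>0$ with $P\succ\theta\mathbb I_p$. Diagonalizing an optimal decomposition in \eqref{J}, we obtain numbers $x_l>0$, sets $I(l)$ and unit vectors $u_l\in\cV_{I(l)}$ such that
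\begin{align*}
P-\theta\mathbb I_p=\sum_{l\le l_0}x_lu_lu_l^\top,\qquad J(P-\theta\mathbb I_p)=\frac T{D^2}\sum_{l\le l_0}c_{I(l)}x_l .
\end{align*}
Add $\bar p$ further indices $l>l_0$ with $I(l)=\{1,\dots,g\}$. Choose unit vectors $u_l$ and numbers $x_l>0$ for them such that the $u_lu_l^\top$ form a basis of the symmetric matrices and $\sum_{l>l_0}x_lu_lu_l^\top=\theta\mathbb I_p$. Such vectors are obtained from any basis of outer products by conjugating with the inverse square root of its sum. Note that $\sum_{l>l_0}x_l=p\theta$.

For small $\beta>0$, define a law $\mu_l$ for the jumps in one interval as follows. Exactly the groups in $I=I(l)$ jump, once each, at independent uniform times. The vector of jump sizes is $z'+z''$, with independent summands. The vector $z'$ is uniform on
\begin{align*}
\bigl\{z'\perp\ker A_I:\ |A_Iz'-(1-2\beta)Dh^\rho u_l|\le\beta Dh^\rho\bigr\},
\end{align*}
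and $z''$ is uniform on the centered unit ball of $\ker A_I$.

Under $\mu_l$, we have $|U_i|\le(1-\beta)Dh^\rho$ and $\EE U_iU_i^\top=D^2h^{2\rho}M_l$, where $M_l$ does not depend on $n$ and $|M_l-u_lu_l^\top|\le C\beta$. By adjusting the last $\bar p$ coefficients, we can write $P=\sum_lx_l'M_l$ exactly, with $x_l'>0$ and $x_l'\to x_l$ as $\beta\to0$. Put
\begin{align*}
n_l=\lfloor Tx_l'D^{-2}h^{-2\rho}\rfloor,\qquad n_*=\sum_ln_l\asymp h^{-2\rho}.
\end{align*}

The densities $F_j$ are bounded below on bounded sets. Hence the law of the jumps in one interval dominates the measure
\begin{align*}
e^{-\lambda h}\mu_\emptyset+\sum_lp_l\mu_l,\qquad p_l=c\,h^{|I(l)|+\rho\dim\cV_{I(l)}},
\end{align*}
where $\mu_\emptyset$ is the law with no jumps. Expand the $n$-fold product of this measure, and keep the terms in which each $\mu_l$ occurs exactly $n_l$ times. Since $np_l/n_l\asymp h^{c_{I(l)}}$, their total mass is at least
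\begin{align}\label{mass}
e^{-\lambda T}\prod_l\Bigl(\frac{np_l}{2n_l}\Bigr)^{n_l}=\exp\Bigl\{-\Bigl(\frac T{D^2}\sum_lc_{I(l)}x_l'+o(1)\Bigr)v_n\Bigr\}.
\end{align}

\emph{Step 2: correction by the Gaussian increments.} Take $a=0$ and fix one of these terms, normalized to a probability measure. Put $e_n=h^\rho+h^{1-2\rho}$. For a large constant $C$ and large $n$, the following three events hold together with probability at least $1/2$:
\begin{itemize}
\item all $n_*$ increments with jumps are retained;
\item $\sup_t|\Pi_t|\le Ch^{-\rho}$;
\item the sum $Y$ of the outer products of these increments satisfies $|Y-TP|\le Ce_n$.
\end{itemize}
The first follows from $\max_i|G_i|=o_P(h^\rho)$. For the second, the vectors $z'$ have total length $O(n_*h^\rho)$, and Doob's inequality bounds the partial sums of the centered vectors $z''$ by $O_P(\sqrt{n_*})$. For the third, $\EE Y=TP+O(h^{2\rho}+n_*h)$, and the entries of $Y$ have variance $O(n_*h^{4\rho})$.

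Condition on the jumps and on these $n_*$ increments, and suppose that the three events hold. Define $\Sigma'$ by
\begin{align*}
Y+(n-n_*)h\Sigma'=T(\Sigma_0+P),
\end{align*}
so that $|\Sigma'-\Sigma_0|\le Ce_n$. The other $n-n_*$ increments are independent $N_p(0,h\Sigma_0)$ variables. If their covariance were $h\Sigma'$, the central limit theorem would give $E_n$ a probability bounded away from zero. By Lemma \ref{Lstein}(i), the actual conditional probability of $E_n$ is at least $c\exp(-Cne_n^2)$.

Because $1/4<\rho<1/2$,
\begin{align*}
ne_n^2\le C(n^{1-2\rho}+n^{4\rho-1})=o(h^{-2\rho}).
\end{align*}
The event $\{\sup_t|W_t|>h^{-\rho}\}$ has probability at most $C\exp(-ch^{-2\rho})$, which is negligible in comparison. Thus $E_n\cap\{Z^*\le Ch^{-\rho}\}$ has probability at least $\exp\{-o(h^{-2\rho})\}$, uniformly over the terms. Its $\PP_0$-probability is therefore bounded below by the right-hand side of \eqref{mass}, with a different $o(1)$ term.

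\emph{Step 3: the drift.} Apply Lemma \ref{Ldrift}(ii) with $b=Ch^{-\rho}$, and note that $b^2=o(v_n)$. Let $q\downarrow1$ and then $\beta\downarrow0$. The lower limit in the lemma is at least $-J(P-\theta\mathbb I_p)-C\theta$. Finally let $\theta\downarrow0$, using the continuity of $J$ on $\Mp$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
If $a$ is bounded, $\Omega_n$ is the whole space for large $n$. Lemma \ref{Lup} then gives the upper bound. Suppose that an open set contains $\Sigma_0+P$ with $P\succeq0$. It also contains $\Sigma_0+P+t\mathbb I_p$ for small $t>0$, and $J(P+t\mathbb I_p)\le J(P)+tJ(\mathbb I_p)$. Lemma \ref{Llow} gives the lower bound.
\end{proof}

The next lemma constructs the invisible excursion described in the introduction. For a bounded measurable function $u$, let $\QQ^u$ be the law of $\mathbb X_n$ when
\begin{align*}
X_t=Az_0+\int_0^tu(s)\,ds+A\mathbf SW_t .
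\end{align*}
Put $\underline F(x)=\prod_j\inf_{|z|\le x}F_j(z)$.

\begin{lemma}\label{Lhid}
For every $c_0>0$ there are constants $C_0$, $C$ and $n_0$ with the following property. Let $n\ge n_0$, let $v:\R\to\R^p$ be smooth, let $r:[0,T]\to\R^p$ be measurable, and let
\begin{align*}
R\ge\max\bigl\{\sqrt n,\ C_0(\|v\|_\infty+\|v'\|_\infty+\|r\|_\infty)\bigr\}.
\end{align*}
Then there is a smooth $a\in\cA$ such that, for every set $B$ with $\QQ^{v+r}(B)\ge c_0$ and every integer $1\le N\le2R$,
\begin{align}\label{hid}
\PP_a(\mathbb X_n\in B)\ge R^{-CN}\,\underline F(CR/N)^N\exp\Bigl(-C\int_0^T|r|^2dt\Bigr).
\end{align}
In particular, under \textbf{[A2]},
\begin{align}\label{hid2}
\PP_a(\mathbb X_n\in B)\ge\exp\Bigl(-CR^{\gamma\wedge1}\log R-C\int_0^T|r|^2dt\Bigr).
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the drift.} Choose non-zero vectors $w_1\in\R^{k_1}$ and $w_4\in\R^{k_2}$ with $\Gamma w_1+w_4\ne0$. Set
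\begin{align*}
w_2=-\Lambda_1w_1,\qquad w_3=-\Lambda_2\Psi^{-1}(\Gamma w_1+w_4).
\end{align*}
Then $w=(w_1,\dots,w_4)$ has four non-zero blocks, and $Aw=0$.

Let $\bar v=(\bar v_1,\dots,\bar v_4)$ equal $v$ in the coordinates of $(\delta,\varepsilon)$ and zero in the others, so that $A\bar v=v$. Define $\bar r$ in the same way. For a constant $b\ge2T$, put
\begin{align*}
\bar z(t)=z_0+R(b+t)w+\int_0^t\bar v(s)\,ds,\qquad \phi_i(x)=\frac{\langle x,w_i\rangle}{|w_i|^2},\qquad s_i(t)=\phi_i(\bar z_i(t)).
\end{align*}
For large $C_0$ we have $R/2\le s_i'\le3R/2$. Thus $s_i$ is a diffeomorphism of $\R$, and for large $n$ it maps $[0,T]$ into $[bR/2,2bR]$. Each block can therefore read the time from its own state.

Let $\chi$ be a smooth function that equals $1$ on $[1/2,2]$ and is supported in $[1/4,4]$. Define
\begin{align*}
a_i(x)=\chi\Bigl(\frac{\phi_i(x)}{bR}\Bigr)\Bigl\{Rw_i+\bar v_i\bigl(s_i^{-1}(\phi_i(x))\bigr)\Bigr\},\qquad i=1,\dots,4 .
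\end{align*}
Then $a_i(0)=0$, and the Lipschitz constant of $a_i$ is at most $C/b+C/C_0$. Fix $b$ and $C_0$ so large that $a\in\cA$. By construction,
\begin{align}\label{curve}
a(\bar z(t))=\bar z'(t)\qquad(0\le t\le T).
\end{align}
The rest of the proof uses only \eqref{curve} and $a\in\cA$.

\emph{Step 2: reaching the curve.} Put $t_*=R^{-4}=o(h)$. Let $E$ be the event that $\sup_{t\le t_*}|W_t|\le R^{-2}$ and that every group jumps exactly $N$ times, all in $(0,t_*]$. We also require each jump to lie within $R^{-3}$ of the corresponding component of $bRw/N$. Since $N!\le(2R)^N$,
\begin{align}\label{PE}
\PP_a(E)\ge R^{-CN}\,\underline F(CR/N)^N .
\end{align}
On $E$, Gronwall's inequality gives $|Z_t|\le CR$ for $t\le t_*$. The drift therefore contributes $O(R^{-3})$ to $Z_{t_*}$, and
\begin{align*}
y:=Z_{t_*}-\bar z(t_*)-\int_0^{t_*}\bar r\,ds=O(R^{-2}).
\end{align*}

\emph{Step 3: following the curve.} Condition on $E$ and $Z_{t_*}$. On $[t_*,T]$, the process solves $dZ=a(Z)\,dt+\mathbf S\,dW$. Call its law $\PP'$. Let $\QQ'$ be the law of
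\begin{align*}
\bar z(t)+\int_0^t\bar r\,ds+y+\mathbf S(W_t-W_{t_*}),\qquad t_*\le t\le T,
\end{align*}
which has the same initial value. Girsanov's theorem, \eqref{curve} and the Lipschitz property of $a$ bound the Kullback--Leibler divergence:
\begin{align*}
\mathrm{KL}(\QQ'\|\PP')=\frac12\EE_{\QQ'}\int_{t_*}^T\bigl|\mathbf S^{-1}\{a(\bar z(t))+\bar r(t)-a(Z_t)\}\bigr|^2dt\le C\Bigl(1+\int_0^T|r|^2dt\Bigr).
\end{align*}

Since $Aw=0$, the law of the data under $\QQ'$ differs from $\QQ^{v+r}$ only in the first increment. Its mean is shifted by $Ay=o(\sqrt h)$, and its covariance is $(h-t_*)\Sigma_0$. The total variation distance thus tends to zero uniformly, and $\QQ'(\mathbb X_n\in B)\ge c_0/2$ for large $n$. For every event $B'$, the data processing inequality gives
\begin{align*}
\QQ'(B')\log\frac1{\PP'(B')}\le\mathrm{KL}(\QQ'\|\PP')+\log2 .
\end{align*}
Hence $\PP'(\mathbb X_n\in B)\ge\exp\{-C(1+\int_0^T|r|^2dt)\}$. Together with \eqref{PE}, this proves \eqref{hid}. For \eqref{hid2}, take $N=1$ if $\gamma\le1$ and $N=\lceil R\rceil$ if $\gamma>1$.
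\end{proof}

\begin{remark}
The unfavorable drift depends on $n$, but $a_i$ is supported where $bR/4\le\phi_i\le4bR$. Along a sparse subsequence these supports are disjoint. The sum of the drifts then belongs to $\cA$ and satisfies \eqref{curve} for each term of the subsequence. So every lower bound derived from Lemma \ref{Lhid} also holds for one fixed smooth drift along a subsequence.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Lemma \ref{Lsel}(iii) gives $\kappa>0$, and \textbf{[B2]} gives $\kappa'<\infty$. Suppose that $\cW$ is a cone, and let $\Sigma\in\cW$ satisfy $\Sigma\succeq\Sigma_0$. For $t>0$ we have $(1+t)\Sigma\in\cW$, $(1+t)\Sigma\succ\Sigma_0$ and
\begin{align*}
J\bigl((1+t)\Sigma-\Sigma_0\bigr)\le J(\Sigma-\Sigma_0)+tJ(\Sigma).
\end{align*}
Thus $\kappa'=\kappa$.

(i) The upper bound follows from Lemma \ref{Lup} with $\cC=\cW_\beta$ and from Lemma \ref{Lsel}(ii), (iii). For the lower bound, take $\Sigma\in\cW^\circ$ with $\Sigma\succ\Sigma_0$. By Lemmas \ref{Llow} and \ref{Lsel}(i), the lower limit is at least $-J(\Sigma-\Sigma_0)$. The infimum of $J(\Sigma-\Sigma_0)$ over such $\Sigma$ is $\kappa'$, because $\cW^\circ$ is dense in $\cW$ and $J$ is continuous on $\Mp$.

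(ii) For large $n$, $\{Z^*\le\sqrt n/\log n\}\subset\Omega_n$ for all $a\in\cA$. Lemmas \ref{Ldrift}(i), \ref{Lsel} and \ref{Lup} give
\begin{align*}
\bar e(\hat m_n)\le e^{-(\kappa+o(1))v_n}+C\exp\bigl\{-c(\sqrt n/\log n)^{\gamma\wedge1}\bigr\}.
\end{align*}
This is the required upper bound, since $2\rho>1/2$.

For the lower bound, take $\Sigma\in\cW^\circ$ with $P=\Sigma-\Sigma_0\succ0$. Put
\begin{align*}
v(t)=h^{-1/2}P^{1/2}f(t),\qquad f(t)=\bigl(\sqrt2\cos(2\pi lt/T)\bigr)_{l=1}^p .
\end{align*}
Let $f_i$ be the average of $f$ over $(t_{i-1},t_i]$. Then $n^{-1}\sum_if_if_i^\top=\mathbb I_p+O(1/n)$. Under $\QQ^v$ we have $\Delta_iX=\sqrt hP^{1/2}f_i+G_i$, so $N_n=n$ with probability tending to one.

By Lyapunov's theorem, $\sqrt n(\hat\Sigma_n-\Sigma)$ converges to a centered normal symmetric matrix. The limit is non-degenerate, because the quadratic terms in $G_i$ have a non-degenerate covariance and are uncorrelated with the linear terms. Lemma \ref{Lsel}(i) gives $\liminf_n\QQ^v(\hat m_n\in\Mc)>0$. Apply \eqref{hid2} with $r=0$ and $R=C\sqrt n$.
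\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Let $B_n=\{m_n\in\Mc\}$. Since the rule is proper, $\liminf_n\QQ_\Sigma(B_n)>0$ for every $\Sigma\in\cW^\circ$. Lemma \ref{Lstein}(ii) and the density of $\cW^\circ$ prove (i).

For (ii) and (iii), fix $\Sigma\in\cW^\circ$ with $P=\Sigma-\Sigma_0\succ0$. For $x=(x_1,\dots,x_n)\in(\R^p)^n$, let $u_x$ equal $h^{-1/2}x_i$ on $(t_{i-1},t_i]$. If the $x_i$ are independent $N_p(0,P)$ vectors, the average of $\QQ^{u_x}$ is exactly $\QQ_\Sigma$. Also $\max_i|x_i|\le\log n$ with probability tending to one. Hence there is $c_0>0$ such that, for every large $n$, some non-random $x$ satisfies
\begin{align}\label{choice}
\max_i|x_i|\le\log n,\qquad \QQ^{u_x}(B_n)\ge c_0 .
\end{align}
Let $\varphi$ be a smooth probability density with compact support in $(0,1)$.

(ii) Put $v(t)=h^{-1/2}\sum_ix_i\varphi((t-t_{i-1})/h)$. Its integral over each sampling interval equals that of $u_x$, so $\QQ^v=\QQ^{u_x}$. Moreover $\|v\|_\infty+\|v'\|_\infty\le Cn^{3/2}\log n$. Apply \eqref{hid2} with $r=0$ and $R=Cn^{3/2}\log n$.

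(iii) By symmetry, \eqref{choice} remains true after any permutation of the $x_i$. Put $\theta=1/(2p+8)$. Cover the ball of radius $\log n$ by at most $C(n^\theta\log n)^p$ disjoint cubes of side $n^{-\theta}$. Order the $x_i$ so that those in the same cube are consecutive.

Let $\psi(t)$ be the center of the cube containing $x_i$ for $t\in(t_{i-1},t_i]$, and extend $\psi$ to $\R$ by its first and last values. Let $v$ be the convolution of $h^{-1/2}\psi$ with $s^{-1}\varphi(\cdot/s)$, where $s=n^{-(p+2)\theta}$. Put $r=u_x-v$.

We have $|r|\le Cn^{1/2}\log n$ everywhere. At distance more than $s$ from the discontinuities of $\psi$, we have $|r|\le Cn^{1/2-\theta}$. The remaining times have measure at most $Cn^{-2\theta}(\log n)^p$. Therefore
\begin{align*}
\int_0^T|r|^2dt\le Cn^{1-2\theta}(\log n)^{p+2},\qquad
\|v\|_\infty+\|v'\|_\infty+\|r\|_\infty\le Cn^{1/2+(p+2)\theta}\log n .
\end{align*}
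Both exponents of $n$ equal $1-1/(p+4)$. Apply \eqref{hid2} with $R=Cn^{1-1/(p+4)}\log n$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P1}}]
The sequence $\omega_n=\inf_{j\ge n}\log(1/b_j)/\log j$ is non-decreasing and tends to infinity. Let $\psi$ be a non-decreasing function on $[0,\infty)$ with $\psi(x)=\omega_{\lfloor\sqrt x\rfloor}^{1/2}\log x$ for large $x$. Take $F_j$ proportional to $e^{-\psi(|z|)}$. These densities are bounded and positive, and they have all moments.

Repeat the proof of Theorem \ref{T3}(ii), using \eqref{hid} with $N=1$ in place of \eqref{hid2}. This does not use \textbf{[A2]}. Since $CR\le n^2$ for large $n$,
\begin{align*}
\bar e(m_n)\ge n^{-C}e^{-g\psi(n^2)}=n^{-C-2g\sqrt{\omega_n}}\ge n^{-\omega_n}\ge b_n .
\end{align*}
\end{proof}

\begin{lemma}\label{Lrob}
For every closed set $\cC$,
\begin{align}\label{rob}
\limsup_{n\to\infty}n^{-1}\log\sup_{a\in\cA}\PP_a\bigl(\Sigma_n^\dagger\in\cC,\ Z^*\le n^{3/2}/\log n\bigr)\le-\inf_{V\in\cC}K(V,\Sigma_0).
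\end{align}
For a fixed bounded $a$, the bound holds without the restriction on $Z^*$. Moreover, $\PP_a(\mathcal G_n)\to1$ for every $a\in\cA$, and $\QQ_\Sigma(\mathcal G_n)\to1$ for every $\Sigma\in\Mp$.
\end{lemma}

\begin{proof}
Define $\mathbf V_j^0$ as $\mathbf V_j$, with $G_i$ in place of $\Delta_iX$. These matrices are independent Wishart matrices with $\ell-1$ degrees of freedom and scale $\Sigma_0$. Let $o_j$ be the oscillation of $W$ over batch $j$. Call a batch \emph{clean} if it contains no jump. For $b>0$, let
\begin{align*}
E_{n,b}=\Bigl\{\nu\le n(\log n)^{-3/4},\quad\sum_jo_j^2\le n,\quad\sum_j\tr\mathbf V_j^0\le bn\Bigr\}.
\end{align*}
By \eqref{pois}, the first condition fails with probability at most $\exp\{-cn(\log n)^{1/4}\}$. The variables $o_j^2/(\ell h)$ are i.i.d.\ with a fixed law that has an exponential moment. So the second condition fails with probability at most $C^n\exp(-cn^2/\ell)$. Applying Cram\'er's theorem to the third, we obtain
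\begin{align}\label{Eb}
\lim_{b\to\infty}\limsup_{n\to\infty}n^{-1}\log\PP_a(E_{n,b}^c)=-\infty .
\end{align}
These probabilities do not depend on $a$. In Steps 1--3 we work on $E_{n,b}\cap\{Z^*\le n^{3/2}/\log n\}$.

\emph{Step 1: the drift.} On a clean batch, the oscillation of $Z$ is at most $C\ell h(1+Z^*)+Co_j$. Let $\bar H_j$ be the batch mean of the $H_i$. Since $a$ is Lipschitz,
\begin{align}\label{Theta}
\Theta_n:=\frac1h\sum_{j\text{ clean}}\ \sum_{i\in\text{batch }j}|H_i-\bar H_j|^2\le Cn\ell^2h^3(1+Z^*)^2+C\ell h\sum_jo_j^2=o(n).
\end{align}
If $a$ is bounded, then $\Theta_n=O(1)$ without any condition on $Z^*$. The Cauchy--Schwarz inequality gives
\begin{align}\label{clean}
\sum_{j\text{ clean}}|\mathbf V_j-\mathbf V_j^0|\le2\Bigl(\Theta_n\sum_j\tr\mathbf V_j^0\Bigr)^{1/2}+\Theta_n=o(n).
\end{align}

\emph{Step 2: the jumps.} Since $\nu=o(k)$, at least $k/2$ of the discarded batches are clean. The trace of a kept batch is at most the trace of each of them. Hence
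\begin{align}\label{dirty}
\sum_{j\text{ kept, not clean}}\tr\mathbf V_j\le\frac{2\nu}k\sum_{j\text{ clean}}\tr\mathbf V_j=o(n).
\end{align}

\emph{Step 3: the trimming.} For a set $\mathcal K$ of batches, put
\begin{align*}
\mathbf V^0(\mathcal K)=\frac1{(\ell-1)|\mathcal K|}\sum_{j\in\mathcal K}\mathbf V_j^0 .
\end{align*}
Call $\mathcal K$ \emph{large} if it omits at most $2k$ batches. In that case $(\ell-1)|\mathcal K|=n(1+o(1))$, because $\ell\to\infty$ and $k\ell=o(n)$.

The set $\mathcal K_n$ of kept clean batches is large. By \eqref{clean}, \eqref{dirty} and $|\Sigma_n^\dagger-\tilde\Sigma_n|\le\tau_n$, we have $\Sigma_n^\dagger=\mathbf V^0(\mathcal K_n)+o(1)$, uniformly in $a$ and on the event under consideration.

There are at most $2^{n/\ell}=e^{o(n)}$ sets of batches. For each non-random large $\mathcal K$, $\mathbf V^0(\mathcal K)$ is a Wishart matrix divided by its degrees of freedom. A union bound and Cram\'er's theorem therefore give, for every $\beta>0$,
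\begin{align*}
\limsup_{n\to\infty}n^{-1}\log\sup_{a\in\cA}\PP_a\bigl(\Sigma_n^\dagger\in\cC,\ Z^*\le n^{3/2}/\log n,\ E_{n,b}\bigr)\le-\inf_{\operatorname{dist}(V,\cC)\le\beta}K(V,\Sigma_0).
\end{align*}
Let $\beta\downarrow0$ and use \eqref{Eb}. This proves \eqref{rob}. The restriction on $Z^*$ was used only in \eqref{Theta}, so the statement for bounded $a$ follows too.

\emph{Step 4: agreement of the two estimators.} Under $\PP_a$, both $\nu$ and $Z^*$ are finite. With probability tending to one, every increment without jumps is retained. Each retained increment with jumps has squared length at most $D^2h^{2\rho}=o(n^{-1/2})$. Also $\sum_i|H_i|^2=O_P(h)$. It follows that $N_n/n\to1$ in probability and $\hat\Sigma_n-\Sigma_0=O_P(n^{-1/2})$.

Next, $\Theta_n=O_P(1)$, so the left-hand sides of \eqref{clean} and \eqref{dirty} are $O_P(\sqrt n)$. We also have $n^{-1}\sum_j\mathbf V_j^0=\Sigma_0+O_P(1/\ell)$ and
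\begin{align*}
\frac1n\sum_{j\notin\mathcal K_n}\tr\mathbf V_j^0\le\frac{\sqrt{k+\nu}}n\Bigl(\sum_j(\tr\mathbf V_j^0)^2\Bigr)^{1/2}=O_P\bigl(\sqrt{k\ell/n}\bigr)=O_P\bigl((\log n)^{-1/8}\bigr).
\end{align*}
The denominator of $\tilde\Sigma_n$ is $n\{1+O((\log n)^{-1/4})\}$. Thus $\tilde\Sigma_n-\Sigma_0=o_P(\tau_n)$, and $\PP_a(\mathcal G_n)\to1$. The same argument applies under $\QQ_\Sigma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
(i) Under $\QQ_\Sigma$, the central limit theorem shows that the event $\{|\hat\Sigma_n-\Sigma|\le\alpha n^{-1/2},\ N_n=n\}$ has probability bounded away from zero for large $n$. By Lemma \ref{Lsel}(i), $\hat m_n$ is proper. The other claims follow from the last statement of Lemma \ref{Lrob}.

(ii) By Lemma \ref{Ldrift}(i),
\begin{align}\label{tail}
\sup_{a\in\cA}\PP_a\bigl(Z^*>n^{3/2}/\log n\bigr)\le C\exp\bigl\{-c(n^{3/2}/\log n)^{\gamma\wedge1}\bigr\}.
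\end{align}
If $\gamma>2/3$, the right-hand side decays faster than $e^{-bn}$ for every $b$. Lemma \ref{Lrob} then gives the upper bound of the LDP, uniformly in $a\in\cA$. For bounded $a$ it gives this bound directly.

If an open set $\mathcal O$ contains $\Sigma\in\Mp$, then $\QQ_\Sigma(\Sigma_n^\dagger\in\mathcal O)\to1$. Lemma \ref{Lstein}(ii) gives the lower bound of the LDP.

Since $N_n^\dagger\ge n/2$, the upper bound with $\cC=\cW_\beta$ and Lemma \ref{Lsel}(ii), (iii) show that
\begin{align*}
\limsup_{n\to\infty}n^{-1}\log e(m_n^\dagger,a)\le-K_* .
\end{align*}
The same holds for $\bar e(m_n^\dagger)$ if $\gamma>2/3$. The matching lower bound is Theorem \ref{T3}(i).

(iii) Lemmas \ref{Lsel} and \ref{Lrob}, together with \eqref{tail}, give
\begin{align*}
\bar e(m_n^\dagger)\le e^{-(K_*+o(1))n}+C\exp\bigl\{-c(n^{3/2}/\log n)^{\gamma}\bigr\}\le\exp\bigl(-n^{3\gamma/2+o(1)}\bigr).
\end{align*}
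The matching lower bound is Theorem \ref{T3}(ii).
\end{proof}

\end{document}
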